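\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LP}{\mathsf{LP}}
\newcommand{\iJT}{\mathsf{iJT4}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Asn}{\mathsf{As}}
\newcommand{\Fm}{\mathsf{Fm}}
\newcommand{\Th}{\mathsf{Th}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Fr}{\mathfrak{F}}
\newcommand{\up}{{\uparrow}}
\newcommand{\jt}{\,{:}\,}

\begin{document}

\title{Canonical Frames for Intuitionistic Justification Logic:\\
One for Appropriate Specifications,\\ Continuum Many in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the canonical model of $\iJT$, with the usual propositional axioms, can be made independent of the constant specification. All axiomatically appropriate specifications give the same logic and the same canonical model up to a permutation of the formulas $t\jt A$. This cannot be extended to arbitrary specifications, even if one compares only the orders of the canonical models. Isomorphism of these orders is Borel complete, and it is $\Sigma^1_1$-complete for decidable specifications.
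\end{abstract}

\section{Introduction}

A justification logic has formulas $t\jt A$, which say that the term $t$ is evidence for $A$. Since Artemov's Logic of Proofs $\LP$~\cite{Art}, such logics have come with a parameter, the constant specification $\CS$, which lists the constants that count as evidence for axioms. Marti and Studer~\cite{MS} proved that $\iJT_\CS$, the version of $\LP$ over intuitionistic logic, is complete for basic modular models. Their proof builds, for each $\CS$, a canonical model of prime sets ordered by inclusion. Completeness theorems of this kind were later obtained for intermediate base logics by Pischke~\cite{Pis} and for a logic with diamonds by Marin, Padhiar and Shillito~\cite{MPS}. There, too, the models depend on the specification.

The choice of $\CS$ matters. A decidable specification can make $\LP$ undecidable~\cite{Kuz}, and realizing $\mathsf{S4}$ requires self-referential specifications~\cite{BK}. Classically, none of this shows in the structure that underlies the canonical model: maximal consistent sets are pairwise incomparable, and the Lindenbaum algebra is always the countable atomless Boolean algebra. Prime sets, however, carry a nontrivial order, which we call the \emph{canonical frame}. So one may ask whether the completeness theorem of~\cite{MS} can be improved by using a single canonical model for all specifications, relabelled as needed.

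We show that this is possible for all axiomatically appropriate specifications. For any two of them, some permutation of the formulas $t\jt A$ carries the theorems, the models and the canonical model of the one to those of the other (Theorem~\ref{t:unique}). Here and below, the propositional axioms include the usual introduction schemes for $\land$ and $\lor$ and the elimination schemes for $\land$. In fact it is enough that the introduction axioms are justified by constants.

We then prove a lower bound for arbitrary specifications. To each countable graph $G$ without isolated vertices we assign a specification $\CS(G)$, consisting of $\land$-elimination axioms only, such that $G$ can be read off the bare canonical frame (Theorem~\ref{t:graphs}). Hence there are continuum many non-isomorphic canonical frames, and their isomorphism problem is as hard as that of any class of countable structures. On the way we show that the canonical frame determines the Lindenbaum algebra (Theorem~\ref{t:algebra}).

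The closest earlier results we know concern arithmetic. Pour-El and Kripke~\cite{PK} showed that consistent, sufficiently strong, recursively enumerable theories are all recursively isomorphic as propositional theories. Shavrukov~\cite{Sha} showed that $\mathsf{PA}$ and $\mathsf{ZF}$ can be told apart once the provability operator is added. In our setting both phenomena occur without any added operator. Darni\`ere and Junker~\cite{DJ} recover the generators and the Kripke model of a finitely generated free Heyting algebra from the algebra, and Farahmand Parsa and Ghari~\cite{FG} give algebraic semantics for $\LP$. We know of no earlier classification of justification logics up to isomorphism. Our basic tools are Mkrtychev's pre-models~\cite{Mkr}, Krupski's calculus for provable formulas $t\jt A$~\cite{Kru}, and the addition of a root to a Kripke model~\cite{Smo}.

The permutation in Theorem~\ref{t:unique} may change both $t$ and $A$, so it does not transfer realization theorems. The lower bound concerns isomorphism and does not exclude completeness for a common non-canonical frame. We do not determine exactly which specifications have the same frame as the appropriate ones.

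\section{Intuitionistic Justification Logic}

We fix countably infinite sets of constants, variables and atoms. Terms are built from constants and variables by $s\cdot t$, $s+t$ and $!t$. Formulas are built from atoms and $\bot$ by $\land,\lor,\to$ and $t\jt A$. We let $\top$ abbreviate $\bot\to\bot\lor\bot$.

\begin{definition}[The Logic]
Fix a list of schemes that, with modus ponens, axiomatizes intuitionistic propositional logic. We assume that it contains the \emph{introduction schemes}
\[
A\to(B\to A\land B),\qquad A\to A\lor B,\qquad B\to A\lor B
\]
and the schemes $A\land B\to A$ and $A\land B\to B$. The axioms of $\iJT$ are the instances of the listed schemes and of
\begin{gather*}
s\jt(A\to B)\to(t\jt A\to s\cdot t\jt B),\qquad t\jt A\to A,\qquad t\jt A\to{!t}\jt t\jt A,\\
s\jt A\to(s+t)\jt A,\qquad t\jt A\to(s+t)\jt A.
\end{gather*}
A \emph{constant specification} $\CS$ is a set of pairs $(c,A)$ of a constant and an axiom. The logic $\iJT_\CS$ derives formulas by modus ponens from the axioms and the formulas $c\jt A$ with $(c,A)\in\CS$. We write $\vdash$ or $\vdash_\CS$ for derivability.

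We call $\CS$ \emph{axiomatically appropriate} if every axiom occurs in one of its pairs, and \emph{ample} if every instance of an introduction scheme does.
\end{definition}

So appropriate specifications are ample. If $\CS$ is ample, then $(c_0,\top)\in\CS$ for some constant $c_0$.

\begin{definition}[Letters]
An \emph{assertion} is a formula $t\jt A$, and $A$ is its \emph{content}. The set of assertions is $\Asn$. A \emph{letter} is an atom or an assertion. For a set $S$ of letters, $\Fm(S)$ consists of the formulas built from $S$ and $\bot$ by $\land,\lor,\to$, and $\Th(S)$ of the provable ones among them. We call $S$ \emph{hereditary} if the content of each assertion in $S$ lies in $\Fm(S)$.
\end{definition}

Any finite set of formulas is contained in $\Fm(S)$ for some finite hereditary~$S$. A map $\pi$ on letters acts on formulas by replacing each outermost letter $a$ with $\pi a$.

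\begin{definition}[Closure]
For $X\subseteq\Asn$, let $\cl(X)$ be the least set that contains $X$ and all $c\jt A$ with $(c,A)\in\CS$ and is closed under the rules
\[
\frac{s\jt(A\to B)\quad t\jt A}{s\cdot t\jt B}\qquad
\frac{s\jt A}{(s+t)\jt A}\qquad
\frac{t\jt A}{(s+t)\jt A}\qquad
\frac{t\jt A}{!t\jt t\jt A}.
\]
\end{definition}

Every member of $\cl(X)$ follows from $X$. Since the rules follow the structure of terms, we also have two \emph{locality} properties.
\begin{itemize}
\item The nodes of a derivation tree for $t\jt A$ correspond to distinct occurrences of subterms of $t$. So members of $X$ whose term is not a subterm of $t$ are never used.
\item If $y$ is a variable, then $y\jt A\in\cl(X)$ only if $y\jt A\in X$. If $(s+t)\jt A$ lies in $\cl(X)\setminus X$, then $s\jt A$ or $t\jt A$ lies in $\cl(X)$.
\end{itemize}

\section{Basic Modular Models}

We restate the semantics of~\cite{MS} in terms of letters. What we write as $t\jt A\in E_w$ is written there as $A\in t^*_w$.

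\begin{definition}[Basic Modular Model]
A \emph{basic evaluation} is an intuitionistic Kripke model that treats all letters as atoms and in which, for each world $w$, the set $E_w$ of assertions true at $w$ satisfies $\cl(E_w)=E_w$. It is a \emph{basic modular model} if it is \emph{factive}, that is, if $A$ is true at $w$ whenever $t\jt A\in E_w$.
\end{definition}

A set of formulas is \emph{prime} if it is deductively closed, omits $\bot$, and contains a disjunct of each disjunction that it contains.

\begin{theorem}[Marti and Studer~\cite{MS}]
Let $\CS$ be any constant specification. The logic $\iJT_\CS$ satisfies the deduction theorem and is sound for basic modular models. If $T\nvdash A$, then some prime set contains $T$ and omits $A$ (the \emph{prime lemma}). The prime sets, ordered by inclusion, form a basic modular model, the \emph{canonical model}, in which a formula is true at $\Gamma$ iff it belongs to $\Gamma$.
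\end{theorem}

It follows that a Kripke model over the letters is a basic modular model iff it validates all theorems. Also, the formulas true at a world of such a model form a prime set. The next lemma adapts Mkrtychev's passage from pre-models to models~\cite{Mkr}.

\begin{lemma}[Pruning]\label{l:prune}
For each basic evaluation $\M$ there is a basic modular model $\M^\circ$, with the same frame and the same valuation of atoms, such that
\[
(\M^\circ,w)\vDash t\jt A\quad\Longleftrightarrow\quad t\jt A\in E_w\text{ and }(\M^\circ,w)\vDash A .
\]
Suppose that $S$ is hereditary, that $U$ is an upset, and that $\M$ is factive for the assertions in $S$ at the worlds in $U$. Then $\M$ and $\M^\circ$ agree on $\Fm(S)$ at these worlds.
\end{lemma}

\begin{proof}
Use the displayed clause, with the usual clauses for the connectives, to define truth by recursion on formulas. Truth is monotone, so the propositional axioms hold. The axiom $t\jt A\to A$ holds by definition. The assertions true at a world are closed under the four rules: the conclusion of a rule lies in $E_w$, and its content is true if the premises are. Hence the remaining axioms hold. As all axioms are true, so is $c\jt A$ for each $(c,A)\in\CS$. Thus we have defined a basic modular model. The last claim follows by induction on formulas in $\Fm(S)$.
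\end{proof}

\begin{definition}[$S$-Structure]
Let $S$ be hereditary. Consider a Kripke model for the letters in $S$, and let $X_w$ be the set of assertions in $S$ that are true at $w$. The model is an \emph{$S$-structure} if for all $w$:
\begin{itemize}
\item[(S1)] the content of each member of $X_w$ is true at $w$;
\item[(S2)] $\cl(X_w)\cap S=X_w$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:struct}
Each $S$-structure expands to a basic modular model in which $E_w=\cl(X_w)$ and all atoms outside $S$ are false. A formula in $\Fm(S)$ is provable iff it holds in all $S$-structures.
\end{lemma}

\begin{proof}
The stated data define a basic evaluation. It expands the structure by (S2), and it is factive for $S$ by (S1). Pruning therefore keeps $X_w$, and hence all of $\cl(X_w)$. For the second claim, use soundness and the fact that the canonical model restricts to an $S$-structure.
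\end{proof}

\begin{lemma}\label{l:facts}
\leavevmode
\begin{itemize}
\item[(a)] If all members of $X\subseteq\Asn$ have provable contents, then there is a one-world basic modular model whose true letters are the members of $\cl(X)$. So an assertion follows from $X$ iff it lies in $\cl(X)$. In particular, $\cl(\varnothing)$ is the set of provable assertions.
\item[(b)] If $\varphi$ is consistent, then it implies only finitely many atoms, and the assertions that it implies lie in $\cl(X)$ for some finite $X$.
\item[(c)] If $\nvdash\psi$, then $p\nvdash\psi$ for some atom $p$. Moreover, for each theorem $A$ there is a variable $y$ with $y\jt A\nvdash\psi$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Prune the one-world evaluation whose true letters are those in $\cl(X)$. By soundness $X$ survives, and so does $\cl(X)$.

(b) Take a finite hereditary $S$ with $\varphi\in\Fm(S)$ and an $S$-structure in which $\varphi$ is true at some world. Expand it by Lemma~\ref{l:struct}.

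(c) Take a finite hereditary $S$ with $\psi,A\in\Fm(S)$ and an $S$-structure that refutes $\psi$. Choose $p$ and $y$ that do not occur in $S$, and make $p$ and $y\jt A$ true everywhere. By locality, the result is an $(S\cup\{p,y\jt A\})$-structure.
\end{proof}

\section{Ample Constant Specifications}

We will match two logics one letter at a time. The first step is to see that, over finitely many old letters, a new assertion is described by a lower and an upper bound.

\begin{definition}[Bounds]
Let $S$ be finite and hereditary, and let $z\notin S$ be an assertion with content $A\in\Fm(S)$. A formula is \emph{positive over $S$} if it is built from $\top$, $\bot$ and the assertions in $S$ by $\land$ and $\lor$. Let $l$ be positive over $S$ and let $u\in\Fm(S)$. We call $(l,u)$ \emph{bounds for $z$ over $S$} if for all $X\subseteq S\cap\Asn$:
\begin{itemize}
\item[(B1)] $\vdash l\to z$ and $\vdash z\to u$;
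\item[(B2)] if $z\in\cl(X)$, then $X\vdash l$;
\item[(B3)] $u\vdash A$, and $X,u\vdash a$ for all $a\in S\cap\cl(X\cup\{z\})$.
\end{itemize}
\end{definition}

Bounds always exist. With $X$ ranging over subsets and $a$ over elements of $S\cap\Asn$, take
\begin{equation}\label{e:bounds}
l=\bigvee\Bigl\{\bigwedge X\Bigm| X\vdash z\Bigr\},\qquad
u=A\land\bigwedge\Bigl\{\bigwedge X\to a\Bigm| X,z\vdash a\Bigr\}.
\end{equation}
If $z$ is provable, then $(\top,\top)$ are bounds for it.

We say that a set of formulas \emph{generates} $\Th(S)$ if $\Th(S)$ is the set of its consequences in $\Fm(S)$ in intuitionistic propositional logic, with letters treated as atoms.

\begin{lemma}[One-Step Extension]\label{l:step}
Let $S$ be finite and hereditary. If $p\notin S$ is an atom, then $\Th(S)$ generates $\Th(S\cup\{p\})$. If $(l,u)$ are bounds for $z$ over $S$, then $\Th(S)\cup\{l\to z,\ z\to u\}$ generates $\Th(S\cup\{z\})$.
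\end{lemma}

\begin{proof}
The proposed generators are provable. By Lemma~\ref{l:struct} and Kripke completeness, it suffices to show that each of their Kripke models satisfies (S1) and (S2) for the enlarged set. For $p$ this is clear, because both conditions are expressed by members of $\Th(S)$.

Now consider $z$. Condition (S1) holds for the members of $S$, and it holds for $z$ because $u\to A\in\Th(S)$. For (S2), let $X=X_w\setminus\{z\}$. If $z$ is true at $w$, then so is $u$, and (B3) shows that all members of $S\cap\cl(X_w)$ are true at $w$. If $z$ is false at $w$, then $X_w=X$ and $l$ is false at $w$. So $z\notin\cl(X)$ by (B2). Every $a\in S\cap\cl(X)$ is true at $w$ because $\bigwedge X\to a\in\Th(S)$.
\end{proof}

Conversely, an ample specification realizes all bounds. The difficulty is (B2), since a term built to justify a formula from $l$ may also justify it from other hypotheses. To prevent this, we pad the formula with more independent theorems than the term has constants.

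\begin{lemma}[Realizing Bounds]\label{l:real}
Let $\CS$ be ample and let $S$ be finite and hereditary. Let $l$ be positive over $S$, let $u\in\Fm(S)$, and assume $\vdash l\to u$. Then there are a finite set $\Theta$ of provable assertions with content $\top$, disjoint from $S$, and an assertion $z$ such that $(l,u)$ are bounds for $z$ over $S\cup\Theta$.
\end{lemma}

\begin{proof}
By induction on $l$ we find a term $s$ with $l\vdash s\jt l$. For $\top$ and $\bot$ take $c_0$, and for $r\jt B$ take $!r$. For $l_1\land l_2$ take $(d\cdot s_1)\cdot s_2$, and for $l_1\lor l_2$ take $d_1\cdot s_1+d_2\cdot s_2$, where $d,d_1,d_2$ justify the relevant introduction axioms.

Let $m$ be the number of occurrences of constants in $s$, and let $N=m+2$. Choose distinct variables $y,y_1,\dots,y_N$ that occur neither in $s$ nor in $S$. Put
\[
\theta_i=(c_0+y_i)\jt\top,\qquad \Theta=\{\theta_1,\dots,\theta_N\},\qquad
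R=l\lor(u\land\theta_1\land\dots\land\theta_N).
\]
Each $\theta_i$ is provable, so $\vdash R\leftrightarrow u$. Choose $c$ with $(c,\ l\to R)\in\CS$ and put
\[
z=(c\cdot s+y)\jt R .
\]
Then (B1) holds. No term of an assertion in $S\cup\Theta$ contains $y$, so (B3) follows by locality.

For (B2), let $z\in\cl(X)$. As $\Theta\subseteq\cl(\varnothing)$, we may assume $X\subseteq S$. By locality, $c\cdot s\jt R\in\cl(X)$. Fix a derivation tree. At most $m+1$ of its leaves come from $\CS$. So there is an $i$ such that none of these leaves has one of the two axioms
\begin{equation}\label{e:crit}
c_0\jt\top\to\theta_i,\qquad y_i\jt\top\to\theta_i
\end{equation}
as its content. Define a translation $\flat$ that fixes atoms and $\bot$, commutes with $\land,\lor,\to$, and satisfies
\[
\theta_i^\flat=\bot,\qquad (r\jt B)^\flat=r\jt B\land B^\flat\quad\text{for all other assertions.}
\]
It has two properties.
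\begin{itemize}
\item[(i)] If $\theta_i$ is not a subformula of $F$, then $\vdash F^\flat\leftrightarrow F$. This follows by induction on $F$, using $r\jt B\to B$.
\item[(ii)] If $F$ is an axiom other than those in~\eqref{e:crit}, then $\vdash F^\flat$. Indeed, a propositional axiom translates to an instance of the same scheme. For every assertion, including $\theta_i$, we have $\vdash(r\jt B)^\flat\to r\jt B\land B^\flat$. This covers $r\jt B\to B$. Each remaining axiom ends in an assertion $r'\jt C\neq\theta_i$, and both $r'\jt C$ and $C^\flat$ follow from its translated premises.
\end{itemize}
Now $X\vdash a^\flat$ for every node $a$ of the tree. For leaves in $X$ use (i). For leaves from $\CS$ use (ii) and the choice of $i$. No inner node is $\theta_i$, because $y_i$ does not occur in $c\cdot s$, so (ii) applies to the axiom that corresponds to its rule. At the root we obtain $X\vdash R^\flat$. Since $\theta_i^\flat=\bot$, this gives $X\vdash l^\flat$, and hence $X\vdash l$ by (i).
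\end{proof}

\begin{theorem}[Uniqueness]\label{t:unique}
Let $\CS$ and $\CS'$ be ample, for instance axiomatically appropriate. There is a permutation $\pi$ of the letters that fixes every atom and satisfies, for all formulas $F$,
\[
\vdash_\CS F\quad\Longleftrightarrow\quad\vdash_{\CS'}\pi F .
\]
Renaming letters by $\pi$ turns the basic modular models for $\CS$ into exactly those for $\CS'$, and the canonical model for $\CS$ into that for $\CS'$.
\end{theorem}

\begin{proof}
Write $\Th$ and $\Th'$ for the two logics. A \emph{match} is a bijection $\pi\colon S\to S'$ between finite hereditary sets that fixes atoms, maps assertions to assertions, and maps $\Th(S)$ onto $\Th'(S')$. The empty map is a match by Lemma~\ref{l:struct}, and the inverse of a match is a match from $\CS'$ to $\CS$.

We show that a match extends to any letter $z\notin S$ for which $S\cup\{z\}$ is hereditary. If $z$ is an atom, put $\pi z=z$ and apply Lemma~\ref{l:step}. Otherwise take bounds $(l,u)$ for $z$ over $S$, as in~\eqref{e:bounds}. Then $\pi l$ is positive over $S'$ and $\vdash_{\CS'}\pi l\to\pi u$. Lemma~\ref{l:real} provides $\Theta'$ and $z'$ such that $(\pi l,\pi u)$ are bounds for $z'$ over $S'\cup\Theta'$.

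Choose a set $\Theta$ of $|\Theta'|$ assertions $(c_0+y)\jt\top$ outside $S\cup\{z\}$, where $(c_0,\top)\in\CS$. Extend $\pi$ by $z\mapsto z'$ and any bijection $\Theta\to\Theta'$. By repeated use of Lemma~\ref{l:step}, the theorems over the two enlarged sets are generated by
\[
\Th(S)\cup\Theta\cup\{l\to z,\ z\to u\}
\quad\text{and}\quad
\Th'(S')\cup\Theta'\cup\{\pi l\to z',\ z'\to\pi u\}.
\]
The extended map carries the first set to the second, so it is a match.

Any letter can be reached in finitely many such steps, by adding its missing letter subformulas in order of length. A back-and-forth construction now yields the permutation $\pi$. The basic modular models are the Kripke models of the theorems, so $\pi$ transfers them. By the deduction theorem, $\pi$ preserves and reflects derivability from hypotheses. Hence $\Gamma\mapsto\pi[\Gamma]$ is an inclusion-preserving bijection between the prime sets of the two logics.
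\end{proof}

\section{Canonical Frames}

In this section $\CS$ is arbitrary. The \emph{canonical frame} $\Fr_\CS$ is the poset $(W,\subseteq)$ of prime sets. For a set $T$ of formulas let $[T]=\{\Gamma\in W\mid T\subseteq\Gamma\}$, and call such sets \emph{closed}. We write $[\varphi]$ for $[\{\varphi\}]$ and $\up\Gamma$ for $[\Gamma]$. By the prime lemma, the lattice
\[
H_\CS=\{[\varphi]\mid\varphi\text{ a formula}\}
\]
is a copy of the Lindenbaum algebra of $\iJT_\CS$.

\begin{definition}[Root]
A prime set $\Gamma$ is a \emph{root} of an upset $U$ if $\up\Gamma=U\cup\{\Gamma\}$. We allow $\Gamma\in U$.
\end{definition}

\begin{lemma}[Roots]\label{l:root}
Let $U=[T]$.
\begin{itemize}
\item[(a)] The letters in a root of $U$ follow from $T$. Two roots of $U$ that contain the same letters are equal.
\item[(b)] Let $X$ be a set of assertions that follow from $T$ and have provable contents. Then $U$ has a root whose letters are exactly the members of $\cl(X)$.
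\end{itemize}
\end{lemma}

\begin{proof}
(a) A root is contained in every member of $U$, which gives the first claim by the prime lemma. The second follows by induction on formulas. Indeed, a root contains $A\to B$ iff all members of $U$ do and the root either omits $A$ or contains $B$.

(b) Restrict the canonical model to $U$. Add a new least world $r$ whose true letters are those in $\cl(X)$, and prune. By Lemma~\ref{l:prune} nothing changes on $U$. At $r$ the set $X$ survives, and hence so does $\cl(X)$. Let $\Gamma$ be the prime set of formulas true at $r$. By monotonicity, $U\subseteq\up\Gamma$.

Conversely, let $\Delta\supsetneq\Gamma$ be prime, and pick $F\in\Delta\setminus\Gamma$. For each $B\in T$, the formula $F\to B$ is true at $r$, since $F$ fails at $r$ and $B$ holds on $U$. So $F\to B\in\Delta$, and therefore $B\in\Delta$. Thus $\Delta\in U$.
\end{proof}

\begin{theorem}[The Order Determines the Algebra]\label{t:algebra}
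For arbitrary $\CS$ and $\CS'$, every order isomorphism $\Fr_\CS\to\Fr_{\CS'}$ maps $H_\CS$ onto $H_{\CS'}$. Hence the canonical frames are isomorphic iff the Lindenbaum algebras are.
\end{theorem}

\begin{proof}
We first show that the closed sets are exactly the intersections of sets $\up\Gamma$. Every such intersection is closed. For the converse it suffices, given $\Delta\notin[\varphi]$, to find $\Gamma$ with $[\varphi]\subseteq\up\Gamma$ and $\Delta\notin\up\Gamma$.

Let $\rho(\psi)$ be the root of $[\psi]$ whose letters are those in $\cl(\varnothing)$. If $\rho(\varphi)\neq\Delta$, take $\Gamma=\rho(\varphi)$. Otherwise $\Delta$ contains no atom. By Lemma~\ref{l:facts}(c) there are an atom $p$ and a prime set $\Lambda\in[p]\setminus[\varphi]$. Take $\Gamma=\rho(\varphi\lor p)$. Then $\Lambda\in\up\Gamma$, whereas $\Lambda\notin[\varphi]\cup\{\Delta\}=\up\Delta$. So $\Gamma\neq\Delta$. As also $\Delta\notin[\varphi\lor p]$, we get $\Delta\notin\up\Gamma$.

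Next, a closed set $U$ lies in $H_\CS$ iff every family of closed sets with intersection $U$ has a finite subfamily with intersection $U$. Indeed, if $[\varphi]=\bigcap_i[T_i]$, then $\bigcup_iT_i\vdash\varphi$, and finitely many $T_i$ suffice. For the other direction use $[T]=\bigcap_{\varphi\in T}[\varphi]$.

Thus $H_\CS$ is defined by the order alone. Conversely, $\Fr_\CS$ is isomorphic to the poset of prime filters of $H_\CS$.
\end{proof}

Consequently, the following notion is preserved by order isomorphisms.

\begin{definition}[Channel]
A \emph{channel} is an ideal of the lattice $H_\CS$ whose members all have infinitely many roots and whose only upper bound in $H_\CS$ is $W$. For a theorem $A$, let
\[
O_A=\{[\varphi]\mid \varphi\vdash t\jt A\text{ for some }t\text{ with }\nvdash t\jt A\}.
\]
\end{definition}

\begin{lemma}\label{l:chan}
\leavevmode
\begin{itemize}
\item[(a)] For every theorem $A$, the set $O_A$ is a channel.
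\item[(b)] If $[\varphi]$ has infinitely many roots, then $\varphi$ implies an unprovable assertion.
\item[(c)] If $\CS$ is ample, then there is at most one maximal channel.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{l:facts}(a) and locality, $y\jt A$ is unprovable for every variable~$y$, and $(s+t)\jt A$ is unprovable if $s\jt A$ and $t\jt A$ are. So $O_A$ is an ideal that contains every $[y\jt A]$. By Lemma~\ref{l:facts}(c), its only upper bound is $W$.

Let $\varphi\vdash t\jt A$ with $t\jt A$ unprovable. For each variable $y$ not in $t$, Lemma~\ref{l:root}(b) gives a root of $[\varphi]$ whose letters form $\cl(\{(t+y)\jt A\})$. By locality, this root does not contain $(t+y')\jt A$ for any other variable $y'$ not in $t$. So these roots are pairwise distinct.

(b) We may assume that $\varphi$ is consistent, so that it implies finitely many atoms. If it implies no unprovable assertion, then all roots of $[\varphi]$ contain the same assertions. By Lemma~\ref{l:root}(a) there are then finitely many roots.

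(c) Let $I$ and $I'$ be channels, $[\varphi]\in I$ and $[\psi]\in I'$. By (b), $\varphi\vdash a$ and $\psi\vdash b$ for unprovable assertions $a$ and $b$. By Lemma~\ref{l:facts}(a), $\nvdash a\lor b$. Apply Lemma~\ref{l:real} with $l=a\lor b$ and $u=\top$. The resulting assertion $z$ follows from $\varphi\lor\psi$, is unprovable by (B2), and has a provable content $R$ by (B3). So everything below $[\varphi\lor\psi]$ lies in $O_R$ and has infinitely many roots. Hence the ideal generated by $I\cup I'$ is a channel.
\end{proof}

\section{Constant Specifications from Graphs}

In this section a \emph{graph} is simple and undirected, has no isolated vertices, and has natural numbers as its vertices. The empty graph is allowed. Fix a constant $c$ and distinct atoms $q_0,q_1,\dots$ that leave infinitely many atoms unused. Let $V_i$ be the theorem $\top\lor q_i$.

\begin{definition}[The Specification of a Graph]
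The \emph{edge formulas} of a graph $G$ are the formulas $V_i\land V_j$, in both orders, where $\{i,j\}$ is an edge. Its \emph{edge axioms} are $V_i\land V_j\to V_i$ and $V_i\land V_j\to V_j$ for each edge formula $V_i\land V_j$. We put
\[
\CS(G)=\{(c,F)\mid F\text{ is an edge axiom of }G\}.
\]
\end{definition}

Until Theorem~\ref{t:graphs} we work in $\iJT_{\CS(G)}$. Call $F$ \emph{justified} if $\vdash t\jt F$ for some $t$. Induction over $\cl(\varnothing)$ shows:
\begin{itemize}
\item[$(*)$] Every justified formula is an edge axiom or an assertion, and no assertion of the form $s\cdot t\jt F$ is provable.
\end{itemize}
Indeed, the rule for $\cdot$ never applies. Its first premise would have an edge axiom as its content, so its second premise would have a conjunction as its content. In particular, neither the $V_i$ nor the edge formulas are justified.

\begin{lemma}\label{l:cover}
Every channel is contained in $O_A$ for some theorem $A$.
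\end{lemma}

\begin{proof}
Let $C(\varphi)$ be the set of formulas $A$ such that $\varphi$ implies an unprovable assertion $t\jt A$ and $A$ is not itself an unprovable assertion. If $[\varphi]$ has infinitely many roots, then $C(\varphi)\neq\varnothing$. To see this, use Lemma~\ref{l:chan}(b) and take a shortest unprovable assertion implied by $\varphi$.

If $\varphi$ is consistent, then $C(\varphi)$ is finite. Take $X$ as in Lemma~\ref{l:facts}(b), and let $\Sigma$ be the set of subformulas of members of $X$. It suffices to show that every $t\jt A\in\cl(X)$ satisfies one of the following:
\[
\vdash t\jt A,\qquad A\in\Sigma,\qquad A\text{ is an unprovable assertion.}
\]
We argue by induction on the derivation. Leaves and the rules for $+$ and $!$ are immediate. Consider premises $s\jt(B\to A)$ and $r\jt B$. If $B\to A\in\Sigma$, then $A\in\Sigma$. Otherwise the first premise is provable, so $B\to A$ is an edge axiom by $(*)$. Then $B$ is neither justified nor an assertion, so $B\in\Sigma$. Hence its subformula $A$ lies in $\Sigma$.

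Now let $I$ be a channel. It has a nonempty member, since $\varnothing$ is not an upper bound of $I$. Choose a nonempty $[\varphi]\in I$ with $|C(\varphi)|$ minimal. For every $[\psi]\in I$ we have $[\varphi\lor\psi]\in I$ and $C(\varphi\lor\psi)\subseteq C(\varphi)\cap C(\psi)$. By minimality, $C(\varphi)\subseteq C(\psi)$. Pick $A\in C(\varphi)$. Then $[A]$ is an upper bound of $I$, so $A$ is a theorem, and $I\subseteq O_A$.
\end{proof}

\begin{definition}
For theorems $A$ and $B$, let $D(A,B)$ be the least set $D$ that contains $A$ and $B$ and satisfies:
\begin{itemize}
\item[(D1)] if $F\to C\in D$ and $F\in D$, then $C\in D$;
\item[(D2)] if $F\to C\in D$ and $F$ is justified, then $C\in D$;
\item[(D3)] if $D$ contains an edge formula $V_i\land V_j$, then $V_i,V_j\in D$.
\end{itemize}
A theorem is \emph{reduced} if it is neither an edge formula nor an implication with a justified antecedent.
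\end{definition}

The members of $D(A,B)$ are theorems and are subformulas of $A$ or $B$. A theorem $A$ is reduced iff $D(A,A)=\{A\}$.

\begin{lemma}\label{l:incl}
For all theorems $A,B,C$:
\[
O_A\cap O_B\subseteq O_C\quad\Longleftrightarrow\quad C\in D(A,B).
\]
\end{lemma}

\begin{proof}
Let $[\varphi]\in O_A\cap O_B$. The set of theorems $C$ with $[\varphi]\in O_C$ satisfies (D1)--(D3). In each case the axiom for $\cdot$ shows that $\varphi$ implies an assertion $s\cdot t\jt C$ with the required content, and this assertion is unprovable by $(*)$. This proves the direction from right to left.

For the converse, choose variables $x,y$ that do not occur in $A,B,C$. Since $[x\jt A\land y\jt B]\in O_A\cap O_B$, Lemma~\ref{l:facts}(a) gives an unprovable $t\jt C$ in $\cl(\{x\jt A,y\jt B\})$. It suffices to show that every $r\jt F$ in this closure satisfies one of the following:
\[
\vdash r\jt F,\qquad F\in D(A,B),\qquad F\text{ is an assertion in which $x$ or $y$ occurs.}
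\]
Leaves and the rules for $+$ are immediate. In the rule for $!$, either the premise is provable, and then so is the conclusion, or by locality its term contains $x$ or $y$. Finally, consider premises $s\jt(F'\to F)$ and $r\jt F'$. There are two cases.
\begin{enumerate}
\item $F'\to F\in D(A,B)$. Then $x$ and $y$ do not occur in $F'$. So $F'$ lies in $D(A,B)$ or is justified, and (D1) or (D2) applies.
\item The first premise is provable. Then $F'\to F$ is an edge axiom. So $F'$ is neither justified nor an assertion. Hence $F'\in D(A,B)$, and (D3) applies.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{l:max}
The map $A\mapsto O_A$ is a bijection from the reduced theorems onto the maximal channels.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:incl}, $O_A\subseteq O_C$ iff $C\in D(A,A)$, and in that case $C$ is a subformula of $A$. So the ideals $O_A$ are pairwise distinct, and $O_A$ is maximal among them iff $A$ is reduced. Now apply Lemmas~\ref{l:chan}(a) and~\ref{l:cover}.
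\end{proof}

It remains to recognize the edges. The next definition refers only to the order of the canonical frame.

\begin{definition}[Adjacency]
A maximal channel $K$ is \emph{active} if there are maximal channels $K'$ and $I\notin\{K,K'\}$ with $K\cap K'\subseteq I$. Distinct maximal channels $I$ and $I'$ are \emph{adjacent} if for every active $K$ there is a maximal channel $K'$ with $K\cap K'\subseteq I\cap I'$.
\end{definition}

\begin{lemma}\label{l:adj}
For distinct reduced theorems $C$ and $C'$, the channels $O_C$ and $O_{C'}$ are adjacent iff $\{C,C'\}=\{V_i,V_j\}$ for an edge $\{i,j\}$ of $G$.
\end{lemma}

\begin{proof}
We use Lemmas~\ref{l:incl} and~\ref{l:max} throughout. Each $O_{V_k}$ is active, because $V_k$, $V_{k+1}$ and $V_k\to V_{k+1}$ are reduced and $V_{k+1}\in D(V_k\to V_{k+1},V_k)$.

If $B$ is reduced and justified, then $O_B$ is not active. Indeed, let $A$ be reduced. Neither (D2) nor (D3) applies to $A$ or $B$. The formula $A$ is not of the form $B\to F$, because it is reduced. The formula $B$ is not of the form $A\to F$, because by $(*)$ this would make $A$ an edge formula. So $D(A,B)=\{A,B\}$.

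Now let $\{i,j\}$ be an edge, and let $O_B$ be active with $B$ reduced. As $B$ is not justified, the theorem $A=B\to V_i\land V_j$ is reduced. Moreover, $V_i,V_j\in D(A,B)$. So $O_{V_i}$ and $O_{V_j}$ are adjacent.

Conversely, let $O_C$ and $O_{C'}$ be adjacent. Choose $k$ such that $q_k$ occurs in neither $C$ nor $C'$, and let $B=V_k$. Since $O_B$ is active, there is a reduced $A$ with $C,C'\in D(A,B)$. Write
\[
A=F_1\to(F_2\to\cdots(F_m\to Z)\cdots),
\]
where $m\geq0$ is maximal such that each $F_n$ equals $B$ or is justified. Call the formulas $F_n\to\cdots(F_m\to Z)\cdots$ with $1\leq n\leq m$ the \emph{tails}. Let $D$ consist of $B$, the tails, $Z$, and, if $Z$ is an edge formula, its two conjuncts.

The set $D$ satisfies (D1)--(D3). The consequent of a tail lies in $D$, and no member of $D$ other than $Z$ is a conjunction. If $Z$ is an implication, then its antecedent is neither justified nor equal to $B$, by the maximality of $m$. It is also shorter than $Z$ and the tails, so it does not lie in $D$.

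Hence $C,C'\in D$. Neither of them is $B$ or a tail, since each of these formulas contains $q_k$ or is not reduced. As $C\neq C'$, the formula $Z$ must be an edge formula. Then $Z$ is not reduced, so $C$ and $C'$ are its two conjuncts.
\end{proof}

\begin{theorem}[Graphs in Canonical Frames]\label{t:graphs}
For all countable graphs $G$ and $G'$ without isolated vertices:
\[
\Fr_{\CS(G)}\cong\Fr_{\CS(G')}\quad\Longleftrightarrow\quad G\cong G'.
\]
None of these frames is isomorphic to the canonical frame of an ample specification. In particular, this holds for the frame of the empty specification.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:algebra}, an isomorphism of frames preserves maximal channels and their adjacency. By Lemma~\ref{l:adj}, the adjacency graph of $\Fr_{\CS(G)}$ is a copy of $G$ together with isolated vertices. So isomorphic frames have isomorphic graphs.

Conversely, let $g\colon G\to G'$ be an isomorphism. Extend $q_i\mapsto q_{g(i)}$, for the vertices $i$ of $G$, to a permutation of the atoms, and substitute it everywhere, also inside assertions. This permutes the axioms and maps $\CS(G)$ onto $\CS(G')$. It therefore induces an isomorphism of the canonical frames.

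Finally, $\Fr_{\CS(G)}$ has the infinitely many maximal channels $O_{V_k}$, so the last claims follow from Lemma~\ref{l:chan}(c).
\end{proof}

We combine this with two known facts. Isomorphism of countable graphs is \emph{Borel complete}: isomorphism on any Borel class of countable structures is Borel reducible to it~\cite{FS}. Isomorphism of computable graphs, given by indices, is $\Sigma^1_1$-complete~\cite{GK}.

\begin{corollary}
The canonical frames of $\iJT_\CS$ fall into exactly $2^{\aleph_0}$ isomorphism classes, infinitely many of which arise from finite specifications. The relation $\Fr_\CS\cong\Fr_{\CS'}$ on specifications is Borel complete, and on indices of decidable specifications it is $\Sigma^1_1$-complete. The same statements hold for the Lindenbaum algebras.
\end{corollary}

\begin{proof}
To remove isolated vertices from a nonempty graph, add a new vertex adjacent to all others. This preserves and reflects isomorphism, since any two vertices that are adjacent to all others are exchanged by an automorphism. The map $G\mapsto\CS(G)$ is continuous and effective, and it sends finite graphs to finite specifications. So all lower bounds follow from Theorem~\ref{t:graphs}.

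There are only $2^{\aleph_0}$ specifications. By Theorem~\ref{t:algebra}, isomorphism of the frames is equivalent to isomorphism of the Lindenbaum algebras. For decidable specifications these algebras have recursively enumerable presentations, so their isomorphism is a $\Sigma^1_1$ condition.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Art} S.~Artemov. Explicit provability and constructive semantics. \emph{Bulletin of Symbolic Logic} 7 (2001), 1--36.

\bibitem{BK} V.~Brezhnev and R.~Kuznets. Making knowledge explicit: how hard it is. \emph{Theoretical Computer Science} 357 (2006), 23--34.

\bibitem{DJ} L.~Darni\`ere and M.~Junker. On Bellissima's construction of the finitely generated free Heyting algebras, and beyond. arXiv:0812.2027.

\bibitem{FG} A.~Farahmand Parsa and M.~Ghari. Algebraic semantics for the Logic of Proofs. arXiv:2106.10931.

\bibitem{FS} H.~Friedman and L.~Stanley. A Borel reducibility theory for classes of countable structures. \emph{Journal of Symbolic Logic} 54 (1989), 894--914.

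\bibitem{GK} S.~Goncharov and J.~Knight. Computable structure and non-structure theorems. \emph{Algebra and Logic} 41 (2002), 351--373.

\bibitem{Kru} N.~Krupski. On the complexity of the reflected logic of proofs. \emph{Theoretical Computer Science} 357 (2006), 136--142.

\bibitem{Kuz} R.~Kuznets. On decidability of the logic of proofs with arbitrary constant specifications (abstract). \emph{Bulletin of Symbolic Logic} 11 (2005).

\bibitem{MPS} S.~Marin, P.~Padhiar and I.~Shillito. Intuitionistic justification logic, semantically. arXiv:2606.31884.

\bibitem{MS} M.~Marti and T.~Studer. Modular models for intuitionistic justification logic. arXiv:1604.07181.

\bibitem{Mkr} A.~Mkrtychev. Models for the logic of proofs. In \emph{Logical Foundations of Computer Science}, LNCS 1234, Springer, 1997, 266--275.

\bibitem{Pis} N.~Pischke. On intermediate justification logics. arXiv:2005.13854.

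\bibitem{PK} M.~B.~Pour-El and S.~Kripke. Deduction-preserving ``recursive isomorphisms'' between theories. \emph{Fundamenta Mathematicae} 61 (1967), 141--163.

\bibitem{Sha} V.~Shavrukov. A note on the diagonalizable algebras of PA and ZF. \emph{Annals of Pure and Applied Logic} 61 (1993), 161--173.

\bibitem{Smo} C.~Smory\'nski. Applications of Kripke models. In A.~S.~Troelstra (ed.), \emph{Metamathematical Investigation of Intuitionistic Arithmetic and Analysis}, LNM 344, Springer, 1973, 324--391.

\end{thebibliography}

\end{document}
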